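# Monotone look-ahead improvement for American options with finitely many inner simulations

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G40, 62L15, 65C05.

*Key words and phrases.* American options, nested simulation, policy improvement, scenario selection, Bernoulli factory.

**Abstract**

Bender, Kolodko & Schoenmakers [3] proved that their improvement step with scenario selection dominates the input policy and all its delayed versions, provided conditional expectations are evaluated exactly. In this paper we prove a counterpart for a simulated step. The cashflow takes values in $[0,1]$, and the input has known exercise probabilities, bounded away from 0 and 1 at the selected dates. The expected payoff of the new policy is never below that of the input, and at most $\varepsilon$ below that of any delayed version. If the decisions along a trajectory share one random integer, the expected number of inner simulations per date is of order $\varepsilon^{-2}$ up to logarithms. If $d$ selected dates are decided independently, it is of order $d^2\varepsilon^{-2}$ up to logarithms. Both orders are optimal in the worst case. Examples show that the randomization, the tolerance $\varepsilon$ and the bound on the cashflow cannot be dropped.

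## 1 Introduction

Policy iteration produces lower bounds for high-dimensional American options without a choice of basis functions. Each step adds a level of nested simulation, so much depends on what one step achieves. The step of Kolodko & Schoenmakers [12] and Bender & Schoenmakers [4] looks ahead: it compares the cashflow with the value of restarting the input policy at each later date. Bender, Kolodko & Schoenmakers [3] restrict this comparison to a random set of selected dates. Their main result, [3, Theorem 3.2], says that the new policy is at least as good as the input, as every delayed version of it, and as immediate exercise at a selected date.

That theorem concerns exact conditional expectations. The simulated policy can be worse than its input, and [3, Theorem 3.7] shows only that the shortfall vanishes in the limit. Belomestny, Ladkau & Schoenmakers [2] obtain rates for the simulated step under a margin condition. Chen & Goldberg [6] construct $\varepsilon$-optimal policies from a simulator, using about $1/\varepsilon$ levels of nesting. Such policies may still fall below a given one. Safe policy improvement in reinforcement learning [13, 18] holds with high probability or up to an error term, and the randomized iteration of Wang & Zhou [19] uses exact policy evaluation.

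In this paper we construct a step with one level of inner simulation whose shortfall is zero, and which keeps the other inequalities of [3, Theorem 3.2] up to $\varepsilon$. We assume a bounded cashflow and a slightly randomized input with known exercise probabilities. The cost is that of plain Monte Carlo up to logarithms. For a nonrandomized input, as in [3], shortfall $\delta$ costs a factor $\log(1/\delta)$, whereas the plain step needs order $\delta^{-2}$ inner trajectories in the worst case. We also show that if the dates are decided independently, as in the implementation of [3], then zero shortfall together with look-ahead forces a cost that is essentially quadratic in the number of dates.

Improving a single randomized choice from finitely many samples is an old idea, found in unbiased tests [14] and in Schlag's imitation rules [17]. The difficulty here is the look-ahead. Waiting for a distant gain pays only if the later, equally noisy decisions also wait. We therefore cancel an exercise only when the gain exceeds a threshold, and make the net cancellation probability exactly zero below it. This uses a Bernoulli factory [11, 15, 9], a tool by which Dughmi et al. [7] removed sampling errors in mechanism design. A small loss can still occur just above the threshold. We draw the threshold from a sequence in which the loss of each member is covered by the gain of the next. More accurate members are drawn less often, as in the randomized multilevel method of Rhee & Glynn [16].

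Section 2 fixes the setting. The main theorem is proved in Section 3.1, using a decision procedure given in Section 3.2. Section 3.3 contains the lower bound, and Section 4 gives examples on the assumptions. Two proofs are deferred to the Appendix.

## 2 Optimal stopping with randomized exercise

Let $X(0),\dots,X(k)$, $k\ge1$, be a process with values in a Polish space. Let $(\mathcal F_i)$ be its filtration and write $E_i=E[\,\cdot\mid\mathcal F_i]$. The cashflow $Z(i)$ is nonnegative, integrable and computable from $X(0),\dots,X(i)$. We access the law of $X$ only by drawing independent continuations of a given history. The Markov property is not needed.

As in [3], the selected dates form a random set $A\subset\{0,\dots,k\}$ with $k\in A$, where $\{i\in A\}$ can be decided from the history at time $i$. Put $Z_A(i)=\mathbf 1_A(i)Z(i)$. A family of stopping times $i\le\tau(i)\le k$ is *consistent* if $\tau(i)>i$ implies $\tau(i)=\tau(i+1)$. Its value is $Y(i;\tau)=E_iZ(\tau(i))$.

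Let $\tau$ be consistent with values in $A$, and let $\tilde\tau(i)$ be the first $j\ge i$ in $A$ with $Z(j)\ge\max_{m>j}E_jZ(\tau(m))$. Then [3, Theorem 3.2] gives
$$Y(i;\tilde\tau)\ \ge\ \max\Big\{Z_A(i),\ \max_{m\ge i}E_iZ(\tau(m))\Big\}\ \ge\ Y(i;\tau).\tag{1}$$

Decisions based on simulation are random, so we need a wider class of families.

**Definition 2.1.** Let $p$ be an adapted $[0,1]$-valued process with $p(k)=1$ and $p(i)=0$ for $i\notin A$. The *randomized family* with exercise probabilities $p$ is
$$\tau(i)=\inf\{j\ge i:\ U_j\le p(j)\},$$
where the $U_j$ are uniform on $(0,1)$ and independent of each other and of $X$. A *mixed family* draws an integer $J$ once, independently of everything else, and follows the $J$-th member of a sequence of randomized families.

Both kinds are pathwise consistent and take values in $A$. The families in (1) correspond to $\{0,1\}$-valued $p$. We keep the notation $Y(i;\tau)=E_iZ(\tau(i))$, so values are averaged over the $U_j$ and over $J$. For a randomized family,
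$$Y(i)=p(i)Z(i)+(1-p(i))C(i),\qquad C(i):=E_iY(i+1),\quad i<k.\tag{2}$$
If two randomized families have probabilities $p'$ and $\tilde p=p'(1-v)$, then (2) gives, at every date $i<k$ and in the obvious notation,
$$\tilde Y-Y'=p'v\,(\tilde C-Z)+(1-p')(\tilde C-C').\tag{3}$$

We also use Hoeffding's inequality [8]: the mean of $n$ independent $[0,1]$-valued variables deviates from its expectation by $u$ or more in a given direction with probability at most $e^{-2nu^2}$. The same bound holds for sampling without replacement. The letter $K$ denotes absolute constants, which may differ from place to place.

## 3 The simulated improvement step

### 3.1 Construction and monotone improvement property

We make the following assumption.

**(H)** We have $0\le Z\le1$, $0<\varepsilon\le1$ and $0<\gamma\le\varepsilon/4$. The input $\tau$ is a randomized family whose probabilities are computable from the history and satisfy $\gamma\le p(i)\le1-\gamma$ for $i\in A$, $i<k$. Further, $\mathcal T$ is a set of $N$ randomized families that can be simulated, with $\tau\in\mathcal T$.

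The condition $\gamma\le\varepsilon/4$ can always be met by decreasing $\gamma$. The choice $\mathcal T=\{\tau\}$ corresponds to (1). Further members allow comparison with other policies, as in parallel rollout [5]. An *inner trajectory* is one continuation of the current history, with the decisions of all $\sigma\in\mathcal T$ along it.

Let $Y,C$ belong to $\tau$. Define $B(k)=0$ and, for $i<k$,
$$B(i)=\max_{\sigma\in\mathcal T}\max_{m>i}E_iZ(\sigma(m)),\qquad x(i)=B(i)-Z(i).$$
Our decisions depend on a threshold $\theta$ for the gain $x$, a resolution $\rho$ and an error probability $\beta$.

**Proposition 3.1.** *Assume (H). Let $\theta\ge0$ be adapted and computable, $0<\rho\le\varepsilon$ and $0<\beta\le\gamma$. There is a decision procedure which exercises at $i\in A$, $i<k$, with probability $\tilde p=p'(1-v)$. Here $p',v$ are adapted and $[0,1]$-valued, $p'$ does not depend on $(\theta,\rho,\beta)$, and*
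$$(p'-p)(Z-C)\ge0,\qquad p'\ge1-\varepsilon/2\ \text{ if } Z-C\ge\varepsilon/2,\tag{4}$$
$$v=0\ \text{ if } x\le\theta,\qquad v\ge1-\beta\ \text{ if } x\ge\theta+\rho.\tag{5}$$
*Given the history, it uses at most $K\rho^{-2}\log(2kN)\log(1/\beta)$ inner trajectories in expectation.*

The proof is in Section 3.2. We set $p'=v=0$ outside $A$, and $p'(k)=1$, $v(k)=0$. Running the procedure with fresh simulations at each date yields the randomized family with probabilities $\tilde p$.

**Definition 3.2.** (a) The *mixed improvement* draws $J$ with $P(J=j)=w_j:=\frac78\,8^{-j}$, $j\ge0$. On $\{J=j\}$ it uses at all dates
$$\rho_j=\varepsilon2^{-j-7},\qquad\theta_j=\varepsilon/2+62\rho_j,\qquad\beta_j=\gamma2^{-j-5}/k.$$

(b) Suppose $A$ contains at most $d$ dates before $k$, where $1\le d\le k$. The *unmixed improvement* uses
$$\rho=\frac{\varepsilon}{4d},\qquad\theta(i)=\varepsilon-2\rho\,|A\cap\{0,\dots,i\}|,\qquad\beta=\gamma/k.$$

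**Theorem 3.3.** *Assume (H), and let $\tilde\tau$ be either improvement. Then for all $0\le i\le k$,*
$$Y(i;\tilde\tau)\ge Y(i;\tau),\tag{6}$$
$$Y(i;\tilde\tau)\ge\max\Big\{Z_A(i),\ \max_{\sigma\in\mathcal T}\max_{m\ge i}E_iZ(\sigma(m))\Big\}-\varepsilon.\tag{7}$$
*Inner trajectories are started only at dates in $A$. With $\Lambda=\log(2kN)\log(k/\gamma)$, their expected number at date $i$, given $\mathcal F_i$, is at most $K\Lambda\varepsilon^{-2}$ for the mixed improvement and $K\Lambda d^2\varepsilon^{-2}$ for the unmixed one.*

To prepare the proof, let $Y',C'$ belong to $p'$. We claim that
$$Y'\ge Y,\qquad Y'\ge Z_A-\varepsilon/2.\tag{8}$$
This is clear at $k$. If it holds at $i+1$, then $C'\ge C$ at $i$, which settles the case $i\notin A$. For $i\in A$,
$$Y'\ge p'Z+(1-p')C=Y+(p'-p)(Z-C)=Z-(1-p')(Z-C),$$
and (4) gives both inequalities.

Put $L=\max\{Y'+\varepsilon/2,\ B\}$. By (2) and (8),
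$$Y(i;\sigma)\le\max\{Z_A(i),B(i)\}\le L(i),\qquad\sigma\in\mathcal T.\tag{9}$$
Using (9) for $m=i+1$ and the tower property for $m>i+1$, we obtain
$$B(i)\le E_iL(i+1),\qquad i<k.\tag{10}$$

**Lemma 3.4.** *Let $\tilde Y,\tilde C$ belong to the procedure with parameters $(\theta,\rho,\beta)$. Let $\kappa\ge0$ be a constant and $e(-1)\ge e(0)\ge\dots\ge e(k-1)$ an adapted process, with $e(-1)$ constant. Suppose that for $0\le i<k$,*
$$\varepsilon/2+\kappa\le e(i)\le\theta(i)+\kappa,$$
$$e(i-1)\ge\max\{e(i),\theta(i)+\rho\}+\beta\quad\text{on }\{i\in A\}.$$
*Then $\tilde Y(i)\ge Y'(i)-\kappa$ and $\tilde Y(i)\ge L(i)-e(i-1)$ for all $i$. Moreover $\tilde C(i)\ge B(i)-e(i)$ for $i<k$.*

*Proof.* At $k$ we have $\tilde Y=Y'=L-\varepsilon/2$. Suppose the bounds on $\tilde Y$ hold at $i+1$. By (10), at date $i$,
$$\tilde C\ge C'-\kappa,\qquad\tilde C\ge B-e(i).$$
If $v>0$, then $x>\theta(i)$ by (5), so $\tilde C-Z\ge x-e(i)\ge-\kappa$. Hence (3) gives $\tilde Y\ge Y'-\kappa$. In particular $\tilde Y\ge Y'+\varepsilon/2-e(i-1)$.

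It remains to show $\tilde Y\ge B-e(i-1)$. For $i\notin A$ this follows from $\tilde Y=\tilde C$. Let $i\in A$. If $x<\theta(i)+\rho$, then both $Z$ and $\tilde C$ are at least $B-\max\{e(i),\theta(i)+\rho\}$, and so is their convex combination $\tilde Y$. If $x\ge\theta(i)+\rho$, then $\tilde p\le\beta$, and $\tilde Y\ge\tilde C-\beta\ge B-e(i)-\beta$. □

*Proof of Theorem 3.3.* For the unmixed improvement take $\kappa=0$, $e(-1)=\varepsilon$ and $e(i)=\theta(i)$. Then $e\ge\varepsilon/2$, and $e$ drops by $2\rho\ge\rho+\beta$ at each date in $A$. Lemma 3.4, with (8) and (9), gives (6) and (7). The cost follows from Proposition 3.1.

For the mixed improvement let $Y_j,C_j,v_j$ belong to the $j$-th parameters, so that $Y(i;\tilde\tau)=\sum_jw_jY_j(i)$. Since $k\beta_j\le\rho_j$, Lemma 3.4 applies with
$$\kappa=2\rho_j,\qquad e(i)=\theta_j+\rho_j+(k-1-i)\beta_j\le\varepsilon/2+64\rho_j\le\varepsilon.$$
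Thus $Y_j\ge L-\varepsilon$ for every $j$, which proves (7).

For (6), fix $i<k$, work on $\{i\in A\}$ and put
$$y=x-\varepsilon/2,\qquad g_j=v_j(C_j-Z).$$
We show that
$$\sum_{j\ge0}w_jg_j\ge0.\tag{11}$$
By the lemma, $C_j-Z\ge y-64\rho_j$. By (5), $v_j=0$ if $y\le62\rho_j$. So $g_j<0$ requires
$$62\rho_j<y<64\rho_j.$$
These intervals are disjoint, hence at most one term is negative. If $j$ is its index, then $g_j\ge-2\rho_j$. Also $y>63\rho_{j+1}$, so $v_{j+1}\ge1-\beta_{j+1}\ge3/4$, while
$$C_{j+1}-Z\ge y-32\rho_j\ge30\rho_j.$$
Therefore
$$w_jg_j+w_{j+1}g_{j+1}\ge w_j\rho_j\Big(-2+\frac18\cdot\frac34\cdot30\Big)>0,$$
and (11) follows.

Let $\Delta=\sum_jw_jY_j-Y'$. Since $p'$ does not depend on $j$, averaging (3) gives
$$\Delta(i)=p'(i)\sum_jw_jg_j+(1-p'(i))E_i\Delta(i+1),\qquad\Delta(k)=0.$$
The first term is nonnegative on $A$ and zero outside. So $\Delta\ge0$ by backward induction, and (8) yields (6).

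Finally, the expected cost at one date is at most
$$K\varepsilon^{-2}\log(2kN)\sum_{j\ge0}8^{-j}4^{j}\log(2^{j+5}k/\gamma)\le K\Lambda\varepsilon^{-2}.\qquad\square$$

*Remark 3.1.* For the mixed improvement, (6) holds after averaging over $J$ and is not asserted for each value of $J$. This average is what the outer Monte Carlo simulation estimates when $J$ is redrawn for each outer trajectory. The theorem concerns one step. The output's exercise probabilities are not explicit, so the output does not itself satisfy (H) as an input.

For the nonrandomized inputs of [3] we obtain the following.

**Corollary 3.5.** *Let $0\le Z\le1$, let $\sigma$ be a computable consistent stopping family with values in $A$, and let $0<\delta\le\varepsilon/4\le1/4$. There is a mixed family $\tilde\tau$ with*
$$Y(i;\tilde\tau)\ge\max\Big\{Y(i;\sigma)-\delta,\ Z_A(i)-\varepsilon,\ \max_{m\ge i}E_iZ(\sigma(m))-\varepsilon\Big\}$$
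*for all $i$, which uses at most $K\varepsilon^{-2}\log(2k)\log(k/\delta)$ inner trajectories in expectation per date in $A$.*

*Proof.* Take $\gamma=\delta/k$ and $p(i)=\gamma+(1-2\gamma)\mathbf 1_{\{\sigma(i)=i\}}$ for $i\in A$, $i<k$. The resulting family $\tau$ deviates from $\sigma$ with conditional probability at most $k\gamma$. Hence $Y(i;\tau)\ge Y(i;\sigma)-\delta$. Apply Theorem 3.3 with $\mathcal T=\{\tau,\sigma\}$. □

### 3.2 On the simulation of a decision

We need a routine that turns a coin of unknown bias $b$ into a coin of bias $f(b)$, where
$$\tfrac13\le f\le\tfrac23,\qquad f=\tfrac13\text{ on }[0,\tfrac14],\qquad f=\tfrac23\text{ on }[\tfrac34,1].\tag{12}$$
Lemma A.1 provides one that uses at most $K$ tosses in expectation. At a date $i\in A$, $i<k$, we proceed as follows, with independent randomness throughout.

**Step 1.** Simulate $n_1=\lceil8\varepsilon^{-2}\log(1/\gamma)\rceil$ inner trajectories. For each, toss a coin whose bias is the sampled value of $Z(\tau(i+1))$. Let $S$ be the number of heads. With $G$ the distribution function of $\mathrm{Bin}(n_1,Z(i))$ and $V$ uniform on $(0,1)$, compute
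$$W=(1-V)G(S-1)+VG(S).$$
If $W>\alpha:=p(i)/(1-\gamma)$, do not exercise. Otherwise go to Step 2.

**Step 2.** Define one toss of a coin as follows:

> Simulate $n_2=\lceil2\rho^{-2}\log(8kN)\rceil$ new inner trajectories;
>
> Let $\hat B$ be the largest sample mean of $Z(\sigma(m))$ over $\sigma\in\mathcal T$ and $m>i$;
>
> Return heads if $\hat B-Z(i)>\theta(i)+\rho/2$.

Apply the routine to this coin $r$ times, where $r$ is the least odd integer with $r\ge18\log(2/\beta)$. If most outputs are heads, do not exercise. Otherwise go to Step 3.

**Step 3.** Let $h(u)=P(\mathrm{Bin}(r,u)>r/2)$ and $\bar\beta=h(1/3)$. Exercise with probability $(1-\gamma)/(1-\bar\beta)$.

*Proof of Proposition 3.1.* Condition on the history. Step 1 is the classical randomized binomial test. Let $\psi$ be the probability of passing it. We have $S\sim\mathrm{Bin}(n_1,C)$, and $W$ is nondecreasing in $S$, so $\psi$ is nonincreasing in $C$. If $C=Z$, then $W$ is uniform and $\psi=\alpha$. Thus $p':=(1-\gamma)\psi$ satisfies the first part of (4).

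If $C\le Z-\varepsilon/2$, Hoeffding's inequality gives $S\le n_1(Z-\varepsilon/4)$ with probability at least $1-\gamma$. On this event the same inequality gives $W\le G(S)\le\gamma\le\alpha$. So $p'\ge(1-\gamma)^2\ge1-\varepsilon/2$.

In Step 2,
$$P(|\hat B-B|\ge\rho/2)\le2kNe^{-n_2\rho^2/2}\le1/4.$$
Hence the bias $b$ is at most $1/4$ if $x\le\theta$, and at least $3/4$ if $x\ge\theta+\rho$. The function $h$ is increasing, $h(2/3)=1-\bar\beta$, and $\bar\beta\le e^{-r/18}\le\beta/2$. In particular Step 3 is well defined. The exercise probability is
$$\psi\,\big(1-h(f(b))\big)\frac{1-\gamma}{1-\bar\beta}=p'(1-v),\qquad v:=\frac{h(f(b))-\bar\beta}{1-\bar\beta}\in[0,1].$$
By (12), $v=0$ if $x\le\theta$, and $1-v=\bar\beta/(1-\bar\beta)\le\beta$ if $x\ge\theta+\rho$. The expected number of inner trajectories is at most $n_1+Krn_2$, which gives the stated bound. □

If the test in Step 1 is replaced by a coin toss, the input itself selects the scenarios, and (6) extends to unbounded cashflows.

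**Corollary 3.6.** *Let $Z\ge0$ be integrable, $R>0$ and $0<\gamma\le\varepsilon/4\le1/4$. Let $\tau$ have computable probabilities with $p(i)\le1-\gamma$ for $i<k$. Pass Step 1 with probability $\alpha$, without simulation. Run the rest of either improvement for the cashflow $\min\{Z/R,1\}$ and $\mathcal T=\{\tau\}$. Then, for the original cashflow,*
$$Y(i;\tilde\tau)\ge\max\Big\{Y(i;\tau),\ \max_{m\ge i}E_i\min\{Z(\tau(m)),R\}-\varepsilon R\Big\}.$$
*The cost bounds of Theorem 3.3 hold with an additional factor $p(i)$.*

*Proof.* By scaling let $R=1$. Now $p'=p$ and $Y'=Y$. For the capped cashflow, (10) holds because $Y\le L$ and $\mathcal T=\{\tau\}$. Lemma 3.4 and (11) therefore hold with the same proofs. This gives the second bound, since removing the cap only increases $Y(i;\tilde\tau)$.

Where $v>0$ we have $\min\{Z,1\}<B\le1$, so the cap does not affect $Z$ at that date. Removing the cap thus only increases each term $v(\tilde C-Z)$. This term is nonnegative in the unmixed case, and its average is nonnegative in the mixed case. Backward induction in (3) gives the first bound. Finally, Step 2 is reached with probability $\alpha\le\frac43p(i)$. □

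### 3.3 Optimality

Consider a procedure that tosses a coin of bias $c$, may use further randomness, and decides after $T$ tosses. Suppose $T<\infty$ almost surely for every $c$ in an interval $I\subset(0,1)$. Let $q(c)$ be the probability that it exercises. We use two standard facts.

1. The function $q$ is continuous on $I$. Indeed, $q$ and $1-q$ are increasing limits of polynomials, so both are lower semicontinuous.

2. Let $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Wald's inequality (see [10, Lemma 1]) states that, for $c,c'\in I$,
$$E_c[T]\,\mathrm{kl}(c,c')\ge\mathrm{kl}(q(c),q(c')).\tag{13}$$
Here $\mathrm{kl}(c,c')\le(c-c')^2/(c'(1-c'))$, because $\log u\le u-1$.

Example 4.2 shows that the order $\varepsilon^{-2}$ of the mixed improvement cannot be lowered. The next theorem shows, with $d=k$, that the order $d^2\varepsilon^{-2}$ of the unmixed one is optimal up to logarithms. Its proof is in Appendix B.

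**Theorem 3.7.** *Let $k\ge1$, $0<\varepsilon\le1/16$ and $A=\{0,\dots,k\}$. For $i<k$ let $\mathcal F_i$ be trivial, $Z(i)=\frac12-i\varepsilon/k$ and $p(i)=\frac34$. Let $Z(k)$ be Bernoulli with unknown mean $c\in I=[\frac12-\varepsilon,\frac12+4\varepsilon]$. Consider any algorithm that decides at each date from almost surely finitely many samples of $Z(k)$, with samples and other randomness independent across dates. If it satisfies (6) and (7), with $\mathcal T=\{\tau\}$, for all dates and all $c\in I$, then for some $c\in I$ one of its decisions needs at least*
$$\Big(\frac{k}{140\,\varepsilon\log(30k)}\Big)^2$$
*samples in expectation.*

*Remark 3.2.* The factor $k^2$ arises only when (6) and (7) are required together. Leaving $\tau$ unchanged satisfies (6). For (7) alone, estimate $B$ with error below $\varepsilon/4$, except with probability $\eta=\varepsilon/(2k)$, and exercise in $A$ if $Z\ge\hat B-\varepsilon/4$. This takes $K\varepsilon^{-2}\log(2kN/\varepsilon)$ trajectories. Except with probability $\eta$, the rule exercises if $x\le0$ and continues if $x\ge\varepsilon/2$. In between, $Z\ge B-\varepsilon/2$. Since (10) also holds with $\max\{Z_A,B\}$ in place of $L$, backward induction bounds the value below by $\max\{Z_A,B\}-\varepsilon/2-(k-i)\eta$.

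## 4 Examples

Throughout this section $k=1$, $A=\{0,1\}$ and $p=p(0)$. There is only one decision, so the conclusions also cover mixed families. All procedures are assumed to terminate almost surely.

**Example 4.1** (randomization and $\varepsilon>0$ are needed). Let $Z(0)=1/2$, and let $Z(1)$ be Bernoulli with mean $c\in(0,1)$. Then
$$Y(0;\tilde\tau)-Y(0;\tau)=(q(c)-p)(\tfrac12-c).$$
By continuity, (6) for all $c$ forces $q(1/2)=p$. Every finite sequence of tosses has positive probability under $c=1/2$. So if $p\in\{0,1\}$, then $q\equiv p$, and the input is never improved. Likewise, (7) with $\varepsilon=0$ would make $q$ jump at $1/2$.

For comparison, let $p=1$ and $c=\frac12-n^{-1/2}$, and run the step of [3] with $n$ inner trajectories. It continues when the sample mean exceeds $1/2$. By the central limit theorem, the probability of this has a positive limit. The shortfall is therefore of order $n^{-1/2}$.

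**Example 4.2** (the cost). In the same model let $\varepsilon<1/4$ and $p=\gamma\le\varepsilon/4$. If (6) and (7) hold for all $c$, then $q(1/2)=\gamma$ and $q(\frac12-2\varepsilon)\ge1/2$. By (13),
$$E_{1/2-2\varepsilon}[T]\ge\frac{\mathrm{kl}(1/2,\gamma)}{16\varepsilon^2}\ge\frac{\log(1/(4\gamma))}{32\varepsilon^2}.$$
So both $\varepsilon^{-2}$ and $\log(1/\gamma)$ are needed in Theorem 3.3.

**Example 4.3** (a bound or a cap is needed). We follow the argument of Bahadur & Savage [1]. Let $Z(0)=1$ and $0<p<1$. In model $0$ let $Z(1)=0$. In model $\delta\in(0,1)$ let $Z(1)=\delta^{-2}$ with probability $\delta$, and $Z(1)=0$ otherwise. Denote the exercise probabilities by $q_0$ and $q_\delta$.

Inequality (6) requires $q_\delta\le p\le q_0$. On the other hand, for every $n$,
$$q_\delta\ge(1-\delta)^nP_0(\text{exercise after at most $n$ samples}),$$
so $\liminf_{\delta\to0}q_\delta\ge q_0$. Hence $q_0=p$ and $q_\delta\to p$. The procedure loses $1-p$ against $Z(0)$ in model $0$, and its loss against $EZ(1)$ tends to infinity as $\delta\to0$. Thus neither part of (7) can accompany (6) for all integrable cashflows.

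## A A coin with locally constant bias

Bernoulli factories for smooth functions are known from Nacu & Peres [15] and Holtz, Nazarov & Peres [9]. For completeness we prove the case needed here, using a bias correction as in [9] and a random telescoping sum as in [16].

**Lemma A.1.** *There are a function $f$ satisfying (12) and a routine which, given a coin of any bias $b\in[0,1]$, returns heads with probability $f(b)$ after at most $K$ tosses in expectation.*

*Proof.* Fix $f\in C^3[0,1]$ satisfying (12), and put
$$g(u)=\tfrac12u(1-u)f''(u),\qquad F_n=f-g/n.$$
Let $u$ be the mean of $2n$ tosses and $u'$ the mean of the first $n$. Given $u$, the law of $nu'$ is hypergeometric and free of $b$. So
$$D_n(u):=F_{2n}(u)-E[F_n(u')\mid u]$$
is a known function. Given $u$, the variable $u'$ has mean $u$ and variance $u(1-u)/(2n-1)$. Hoeffding's inequality gives $E[|u'-u|^3\mid u]\le Kn^{-3/2}$. By Taylor's formula for $f$ and the Lipschitz continuity of $g$,
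$$E[F_n(u')\mid u]=f(u)+\frac{g(u)}{2n-1}-\frac{g(u)}n+O(n^{-3/2})$$
uniformly in $u$. Thus $|D_n|\le Kn^{-3/2}$.

Let $m_l=2^lm_0$ and $a_l=(1-2^{-3/2})2^{-3l/2}$ for $l\ge0$. Draw $l$ with probability $a_l$. Let $u_0$ be the mean of $m_0$ tosses and $u$ the mean of $2m_l$ further tosses. Return heads with probability
$$F_{m_0}(u_0)+D_{m_l}(u)/a_l.$$
This differs from $f(u_0)\in[\frac13,\frac23]$ by at most $K/m_0$, uniformly in $l$. It therefore lies in $[0,1]$ for a large enough absolute constant $m_0$.

Write $\phi_n$ for the expectation of $F_n$ at the mean of $n$ tosses. The overall probability of heads is
$$\phi_{m_0}+\sum_{l\ge0}(\phi_{m_{l+1}}-\phi_{m_l})=\lim_{n\to\infty}\phi_n=f(b).$$
The expected number of tosses is $m_0+2\sum_la_lm_l$, a finite absolute constant. □

## B Proof of Theorem 3.7

Put $s=\varepsilon/k$ and $z_i=\frac12-is$ for $0\le i\le k$, so that $I=[z_k,z_k+5\varepsilon]$. Let $q_i(c)$ be the exercise probability at $i<k$. By independence, the algorithm started at $i$ reaches $k$ with probability
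$$\pi_i(c)=\prod_{j=i}^{k-1}(1-q_j(c)).$$

The input waits at most $1/3$ of a period on average, and $c\ge z_k$. Hence $Y(i;\tau)\ge z_i-s/3$. Exercise strictly between $i$ and $k$ pays at most $z_{i+1}$, so
$$Y(i;\tilde\tau)\le z_i-(1-q_i)s+\pi_i(c-z_{i+1}).$$
Since $z_{i+1}\ge z_k$, inequality (6) implies
$$\big(\tfrac23-q_i(c)\big)s\le\pi_i(c)(c-z_k),\qquad c\in I.\tag{14}$$
In particular $q_i\ge2/3$ at the left end of $I$. At the right end, $Y(i;\tilde\tau)\le c-4\varepsilon q_i$, so (7) with $m=k$ gives $q_i\le1/4$.

Let $M(c)=\{i<k:\ \frac14\le q_i(c)\le\frac12\}$. If $M(c)$ is nonempty with least element $i$, then (14) gives
$$\frac1{30k}\le\pi_i(c)\le\Big(\frac34\Big)^{|M(c)|}.$$
So $|M(c)|\le4\log(30k)$ for all $c\in I$. Integrating over $I$, we find a date $i$ for which $\{c:\ i\in M(c)\}$ has Lebesgue measure at most
$$\ell:=20\,\varepsilon\log(30k)/k.$$

Recall that $q_i$ is continuous. Let $c'$ be the first point of $I$ with $q_i=1/4$, and let $c$ be the last point before $c'$ with $q_i=1/2$. Then $\frac14\le q_i\le\frac12$ on $[c,c']$, so $c'-c\le\ell$. We have $c'(1-c')\ge3/16$ and $\mathrm{kl}(\frac12,\frac14)>1/8$. Applying (13) to the decision at date $i$ gives
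$$E_c[T]\ge\frac{3}{128\,\ell^2}\ge\Big(\frac{k}{140\,\varepsilon\log(30k)}\Big)^2.\qquad\square$$

## References

[1] Bahadur, R. R., Savage, L. J. (1956) The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, **27**, 1115-1122.

[2] Belomestny, D., Ladkau, M., Schoenmakers, J. (2015) Multilevel simulation based policy iteration for optimal stopping: convergence and complexity. *SIAM/ASA Journal on Uncertainty Quantification*, **3**, 460-483.

[3] Bender, C., Kolodko, A., Schoenmakers, J. (2005) Enhanced policy iteration for American options via scenario selection. WIAS Preprint 1071.

[4] Bender, C., Schoenmakers, J. (2006) An iterative method for multiple stopping: convergence and stability. *Advances in Applied Probability*, **38**, 729-749.

[5] Chang, H. S., Givan, R., Chong, E. K. P. (2004) Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, **14**, 309-341.

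[6] Chen, Y., Goldberg, D. A. (2026) Polynomial-time algorithm for optimal stopping with fixed accuracy. *Stochastic Systems*, doi:10.1287/stsy.2024.0075.

[7] Dughmi, S., Hartline, J., Kleinberg, R., Niazadeh, R. (2021) Bernoulli factories and black-box reductions in mechanism design. *Journal of the ACM*, **68**(2).

[8] Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13-30.

[9] Holtz, O., Nazarov, F., Peres, Y. (2011) New coins from old, smoothly. *Constructive Approximation*, **33**, 331-363.

[10] Kaufmann, E., Cappé, O., Garivier, A. (2016) On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, **17**, 1-42.

[11] Keane, M. S., O'Brien, G. L. (1994) A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, **4**, 213-219.

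[12] Kolodko, A., Schoenmakers, J. (2006) Iterative construction of the optimal Bermudan stopping time. *Finance and Stochastics*, **10**, 27-49.

[13] Laroche, R., Trichelair, P., Tachet des Combes, R. (2019) Safe policy improvement with baseline bootstrapping. *Proceedings of ICML*.

[14] Lehmann, E. L., Romano, J. P. (2005) *Testing statistical hypotheses.* 3rd edition. New York: Springer.

[15] Nacu, Ş., Peres, Y. (2005) Fast simulation of new coins from old. *Annals of Applied Probability*, **15**, 93-115.

[16] Rhee, C.-H., Glynn, P. W. (2015) Unbiased estimation with square root convergence for SDE models. *Operations Research*, **63**, 1026-1043.

[17] Schlag, K. H. (1998) Why imitate, and if so, how? *Journal of Economic Theory*, **78**, 130-156.

[18] Thomas, P. S., Theocharous, G., Ghavamzadeh, M. (2015) High confidence policy improvement. *Proceedings of ICML*.

[19] Wang, Z., Zhou, Z. (2026) Increasing-cap policy iteration for multidimensional optimal stopping. arXiv:2612.36162.
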